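\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\def\F{\mathcal F}
\def\U{\mathcal U}
\def\E{\mathbb E}
\def\lo{\underline{\theta}}
\def\hi{\bar{\theta}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{\textbf{Positive Selection With Two Varieties:\\ Only Half of the Monopoly Profit Is Secure}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper studies a monopolist without commitment who rents a premium variety to a buyer who can irreversibly switch to a basic variety or leave. No trading-up opportunity ever arises, so the results stated by Buehler, Eschenbaum, and Lenhard would give the seller the repeated static monopoly profit. We show that one half of this profit is guaranteed, and that no larger share is guaranteed across all markets and discount factors. To do so, we solve the finite-horizon game, apart from knife-edge parameters, for every atomless distribution on an increasing line along which the relative value of the basic variety falls. All equilibria yield the same profit, and the basic variety is not sold until a fixed number of periods before the end. With an infinite horizon, there are such markets in which one equilibrium yields about half of the monopoly profit and another yields almost all of it.
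\end{abstract}

\section{Introduction}

Positive selection is a leading case in which a monopolist does not need commitment. If a customer who stops renting can never return, the seller of a single variety earns the static monopoly profit in every period \citep{Tirole}. \citet{BEL}, henceforth BEL, propose a general explanation: commitment matters only if some buyers can be traded up to an option that they value more. Their Proposition~1(ii) states that every Perfect Bayesian Equilibrium (PBE) yields the repeated static monopoly profit if the static monopoly outcome leaves no such opportunity. Their Proposition~2(ii) extends this to a general profit floor, namely the best static profit that leaves no trading-up opportunity.

This paper determines how much of that floor can be guaranteed under positive selection. The buyer initially rents a premium variety $a$, which every type prefers. She may switch to a basic variety $b$, which is either durable or rented, or she may leave. Neither move can be reversed. Trading up is then impossible after any history. Nevertheless, the seller can lose up to one half of the monopoly profit.

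To see the difficulty, suppose that type $\theta$ values $a$ at $\theta$ and $b$ at $c+\beta\theta<\theta$ per period, and let $\Delta$ be the discounted number of periods. A static monopolist sells $b$ to the types in some interval $[y,z)$ and $a$ to the types above $z$. Type $z$ obtains the rent $\beta(z-y)$. In the dynamic game, a buyer who keeps $a$ reveals that her type is at least $z$, and she is charged $z$ from then on. Her entire rent must therefore be paid in advance, through the introductory price
\[
p_a=z-\beta\Delta(z-y).
\]
If $\beta\Delta<1$, this works. If $\beta\Delta>1$, the introductory price is below $y$, and the types near $y$ prefer to rent $a$ once and leave. This is the ``take-the-money-and-run'' problem of the ratchet literature \citep{LT}.

The example rules out only one way of separating types. The seller could also separate them gradually, randomize, or retain some low types in the premium segment so that a low future price becomes credible. Our main task is to determine what such schemes can achieve.

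We obtain three main results. \emph{First}, we solve the finite-horizon game for all atomless distributions of $\theta$, all $c>0$ and $\beta\in(0,1)$, and all discount factors $\delta\in(0,1)$ outside a knife-edge set. A PBE exists, and all PBE yield the same explicit profit. If $\beta\Delta<1$, this is the profit stated by BEL. If $\beta\Delta>1$, nobody buys $b$ until a fixed number of periods before the end, and the seller earns strictly less whenever a static monopolist gains from offering $b$. \emph{Second}, we find the best possible guarantees. For an arbitrary distribution of values, the seller earns at least $1/2$ of the repeated monopoly profit. In the linear markets above, with a finite horizon, the exact guarantee is $1/(1+\delta)$. Hence $1/2$ cannot be improved uniformly in $\delta$. \emph{Third}, uniqueness depends on the deadline. With an infinite horizon, there are linear markets in which, along a sequence of discount factors tending to one, one PBE yields about half of the monopoly profit and another yields almost all of it.

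The first result rests on a common-cutoff property. If the remaining horizon is long and both varieties are sold, the buyer's incentives force the revenue from both segments to be bounded by what the seller could earn at one and the same cutoff type. Splitting the market then brings no gain from discrimination, while it assigns the inferior variety to some buyers.

The closest earlier work is \citet{GM}. In an infinite-horizon employment model with two types, they show that in the patient limit the firm either pools the types or dismisses the unproductive one at once. The idea that patience reduces screening to exclusion is thus theirs. Our contribution is an exact solution for a continuum of types at a fixed discount factor, together with the sharp size of the loss. Our third result also shows that, with a continuum of types, the analogue of their uniqueness result fails in our game. \citet{LT} show that full separation of a continuum of types is impossible in a two-period ratchet model. Pooling until shortly before a deadline appears in \citet{HT} and \citet{Schmidt}, who consider one variety, finitely many types, and buyers who can return. For durable goods, an additional variety or outside option can protect the seller's profit \citep{BP,NS}; this is the logic that BEL carry over to rentals. Our static benchmark is the versioning problem of \citet{MR} and \citet{DM}, written in the upgrade form of \citet{JM}. The infinite-horizon construction adapts the reputational argument of \citet{AD}.

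Section~\ref{sec-setup} describes the model. Section~\ref{sec-analysis} solves the finite-horizon game and derives the guarantees. Section~\ref{sec-examples} gives two examples, Section~\ref{sec-infinite} treats the infinite horizon, and Section~\ref{sec-conclusion} concludes.

\section{Setup}\label{sec-setup}

We use the framework of BEL. A seller (he) with zero cost faces a risk-neutral buyer (she) in periods $t=1,\dots,T$, with $T\le\infty$. The buyer has unit demand. Her per-period values $v=(v_a,v_b)$ are fixed and private, and they are drawn from an atomless distribution $\F$ with convex support $V\subset[0,1]^2$. Both players discount by $\delta\in(0,1)$. Let $\Delta_n=1+\delta+\dots+\delta^{n-1}$, $\Delta_0=0$, and $\Delta=\Delta_T$.

In each period the buyer chooses $a$, $b$, or the outside option $o$, which is worth zero. The initial state is $a$, from which all three choices are available. The outside option is absorbing. We treat two settings together. With a \emph{durable basic variety}, $b$ is absorbing and is paid for only once. With a \emph{rental basic variety}, a buyer in state $b$ can rent $b$ again or move to $o$.

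We assume that $v_a\ge v_b$ on $V$. Prices lie in $[\psi,1]$, with $\psi<0$. We measure money in units such that $v_a<1-\delta$ on $V$, so that the price cap exceeds the value of any consumption path. Our examples are stated in convenient units and are understood to be scaled down accordingly.

\subsection{Prices, pools, and solution concept}

In each period the seller posts prices $p=(p_a,p_b)$, which may be random and may depend on the whole history. In a PBE, strategies are measurable, and the seller and each buyer type act optimally after every history. The seller's own prices do not change his belief. After any prices, he applies Bayes' rule to every choice that has positive probability under his current belief. We write $\Pi$ for his expected discounted profit.

It is convenient not to normalize beliefs. The \emph{pool} at a history is the measure $\mu\le\F$ of types who make the choices in that history when they face its prices. Its mass is $|\mu|$, and continuation profits are integrals with respect to $\mu$. The \emph{rent} $U(v)$ is the highest expected payoff that type $v$ can obtain against the seller's continuation strategy. It is defined for all $v\in[0,1]^2$. It is nonnegative and, as a supremum of affine functions, convex.

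\subsection{Trading-up opportunities}

A trading-up opportunity exists if a positive measure of types can move to a state that they value strictly more than their current one (BEL, Definition~1). In our settings, the current state is always a most-preferred accessible state. Hence no static prices leave a trading-up opportunity, and the floor proposed by BEL equals $\Delta\pi^m$, where $\pi^m$ is the static monopoly profit with both varieties. In their Section~3.3, BEL present such settings as the extension of positive selection to multiple varieties. We also use the static profit from the premium variety alone,
\[
\pi^a=\max_{p\ge0}\,p\,\F(v_a\ge p).
\]

\subsection{Linear markets}

Like the examples in BEL, our exact solution uses a linear support.

\begin{definition}[\textbf{Linear market}]
A market is linear if $V=\{(\theta,\phi(\theta)):\theta\in\Theta\}$, where $\Theta=[\lo,\hi]$, $\phi(\theta)=c+\beta\theta$, $c>0$, $0<\beta<1$, and $\phi(\lo)<\lo$.
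\end{definition}

The condition $c>0$ says that $v_b/v_a$ falls with the type, which is what can make versioning profitable. We impose no regularity on the atomless distribution of $\theta$. The \emph{upgrade value} is $\gamma(\theta)=\theta-\phi(\theta)>0$. For a pool $\mu$ and a positive, strictly increasing affine function $w$ on $\Theta$, let
\[
S_\mu(x)=\mu([x,\hi]),\qquad R(w,\mu)=\max_{x\in\Theta}w(x)S_\mu(x),\qquad Z(w,\mu)=\argmax_{x\in\Theta}w(x)S_\mu(x).
\]
These are the demand, the monopoly profit, and the set of optimal cutoffs for a product worth $w(\theta)$. In particular, $\pi^a=R(\id,\F)$, where $\id(\theta)=\theta$.

\section{Analysis}\label{sec-analysis}

We first order the optimal cutoffs and bound the seller's profit in linear markets. We then study pricing with one and with both varieties. All proofs are in the Appendix.

\subsection{Cutoffs}

\begin{lemma}[\textbf{Ordering}]\label{lem-order}
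Let $\mu\ne0$ be a pool, and let $w,\tilde w$ be positive, strictly increasing affine functions. The set $Z(w,\mu)$ is nonempty and compact, and each $y\in Z(w,\mu)$ satisfies $\mu((y,y+\varepsilon))>0$ for all $\varepsilon>0$. If $\tilde w/w$ is strictly increasing, then $\tilde w(x)S_\mu(x)<\tilde w(y)S_\mu(y)$ for all $x<y$, and hence $\max Z(w,\mu)\le\min Z(\tilde w,\mu)$.
\end{lemma}

Because $c>0$, the ratio $\gamma/\phi$ is strictly increasing. Any $y\in Z(\phi,\F)$ therefore lies weakly below any $z\in Z(\gamma,\F)$. The static prices $p_b=\phi(y)$ and $p_a=\phi(y)+\gamma(z)$ implement these cutoffs and earn $R(\phi,\F)+R(\gamma,\F)$.

\subsection{Profit}

Consider a pool $\mu\ne0$ with $n$ periods left. An \emph{outcome} consists of a convex rent $U:\Theta\to\mathbb R_+$ with slopes in $[0,\Delta_n]$ and expected discounted consumption levels $q_a(\theta),q_b(\theta)\ge0$ such that, $\mu$-almost everywhere,
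\[
q_a+q_b\le\Delta_n,\qquad q_a+\beta q_b=U'.
\]
Its profit is $\int(\theta q_a+\phi q_b-U)\,d\mu$. Any seller strategy, together with a best response of the buyer, generates an outcome. Indeed, types can mimic each other, so $q_a+\beta q_b$ is a subgradient of $U$, and the kinks of $U$ have measure zero.

\begin{lemma}[\textbf{Profit bound}]\label{lem-profit}
Let $B\in(0,\Delta_n]$, $m=\Delta_n-(1-\beta)B$, and $w(\theta)=\Delta_n\theta-B\gamma(\theta)=m\theta+Bc$.
\begin{itemize}
\item[(i)] An outcome with $mq_b\le BU'$ has profit at most $R(w,\mu)+BR(\gamma,\mu)$. If equality holds, then
\begin{equation}\label{eq-rent}
U(\theta)=\E\big[m(\theta-y)^++(1-\beta)B(\theta-z)^+\big]\quad\text{on }\Theta
\end{equation}
for some random cutoffs $y\in Z(w,\mu)$ and $z\in Z(\gamma,\mu)$, and $q_b=B$ for almost every type with $U'=m$.
\item[(ii)] An outcome with $q_a=0$ and slopes at most $\beta\Delta_n$ has profit at most $\Delta_nR(\phi,\mu)$. If equality holds, then
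\begin{equation}\label{eq-rentb}
U(\theta)=\beta\Delta_n\,\E(\theta-x)^+\quad\text{on }\Theta
\end{equation}
for some random cutoff $x\in Z(\phi,\mu)$.
\end{itemize}
\end{lemma}

For $B=\Delta_n$, every outcome satisfies the condition in (i). It follows that
\[
\pi^m=R(\phi,\F)+R(\gamma,\F),
\]
and that $\Delta\pi^m$ is the commitment profit in a linear market.

\subsection{Pricing with one variety}

The seller can always withhold the basic variety and rely on positive selection. This gives an elementary guarantee that does not require a linear market.

\begin{proposition}[\textbf{Profit floor}]\label{prop-floor}
For every distribution with $v_a\ge v_b$ and every $T\le\infty$, every PBE satisfies $\Pi\ge\Delta\pi^a\ge\frac12\Delta\pi^m$.
\end{proposition}

\subsection{Pricing with both varieties}

We now ask what the basic variety adds. For a linear market and $T<\infty$, define
\[
k=\max\{n\le T:\beta\Delta_n<1\},\qquad
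B_n=\begin{cases}\Delta_n,&n\le k,\\ \delta^{n-k}\Delta_k,&n>k.\end{cases}
\]
Note that $k\ge1$. With $n$ periods left, $B_n$ is the discounted number of those periods that are among the last $k$. Let
\begin{equation}\label{eq-G}
w_n(\theta)=\Delta_n\theta-B_n\gamma(\theta),\qquad G_n(\mu)=R(w_n,\mu)+B_nR(\gamma,\mu).
\end{equation}
Thus $w_n$ is the value of consuming $a$ until $k$ periods remain and $b$ afterwards.

\begin{proposition}[\textbf{Delayed versioning}]\label{prop-main}
Consider a linear market with $T<\infty$ and $\beta\Delta_n\ne1$ for all $n\le T$. Whether the basic variety is durable or rented, a PBE exists. In every PBE,
\begin{itemize}
\item[(i)] the seller's profit is $\Pi=G_T(\F)$;
\item[(ii)] with probability one, the basic variety is not consumed before the last $k$ periods;
\item[(iii)] if $Z(w_T,\F)=\{y\}$ and $Z(\gamma,\F)=\{z\}$, then play is almost surely as follows. Types below $y$ leave at once. All others rent $a$ at price $y$ for $T-k$ periods. Types in $(y,z)$ then consume $b$ until the end. Types above $z$ keep $a$, paying $z-\beta\Delta_k(z-y)$ once and $z$ afterwards.
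\end{itemize}
\end{proposition}

If $\beta\Delta<1$, then $k=T$ and $\Pi=\Delta\pi^m$, as BEL state. In general, $w_T=(\Delta-B_T)\id+B_T\phi$, so that
\begin{equation}\label{eq-loss}
\Pi\le\Delta\pi^a+B_T(\pi^m-\pi^a),\qquad\text{where } B_T<\delta^{T-k}/\beta.
\end{equation}
If $\beta\Delta>1$, then $B_T<\Delta$. Proposition~1(ii) of BEL therefore fails in every PBE of every such market in which versioning is strictly profitable. Moreover, $k$ no longer depends on $T$, so the gain from the second variety vanishes geometrically as the horizon grows. The next result gives the largest possible loss.

\begin{proposition}[\textbf{Sharp guarantee}]\label{prop-sharp}
Fix $\delta\in(0,1)$.
\begin{itemize}
\item[(i)] In every linear market with $T<\infty$, every PBE satisfies $\Pi\ge\Delta\pi^m/(1+\delta)$.
\item[(ii)] For every $\varepsilon>0$, there is a linear market in which, for all sufficiently large finite $T$, a PBE exists and every PBE satisfies $\Pi\le\big(\frac1{1+\delta}+\varepsilon\big)\Delta\pi^m$.
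\end{itemize}
In particular, the factor $1/2$ in Proposition~\ref{prop-floor} cannot be replaced by any larger constant.
\end{proposition}

The loss does not depend on the support being exactly one-dimensional.

\begin{proposition}[\textbf{Nearby distributions}]\label{prop-robust}
Fix $\F$, $\delta$, and $T$ as in Proposition~\ref{prop-main}. Let distributions $\F^j$ on $[0,1]^2$ converge weakly to $\F$, and let $\Pi^j$ be the profit in any PBE for $\F^j$. Then $\Pi^j\to G_T(\F)$.
\end{proposition}

For instance, $\F^j$ may have a positive density on a two-dimensional convex set on which $v_a\ge v_b$. We do not prove that a PBE exists for these distributions. The result applies to any PBE that they have.

\section{Examples}\label{sec-examples}

The calculations for both examples are in Appendix~\ref{app-examples}. The first example shows the price dynamics with uniformly distributed types.

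\begin{example}[\textbf{Rising prices}]\label{ex-uniform}
Let $\theta$ be uniform on $[2,4]$, $\phi(\theta)=(1+\theta)/2$, $\delta=0.9$, and $3\le T<\infty$. The static monopoly prices are $(p_a,p_b)=(2.25,1.5)$. In every PBE, all types rent $a$ at price $2$ up to period $T-2$. Types below $2.5$ then switch to $b$, and the price of $a$ rises to $2.025$ and finally to $2.5$.
\end{example}

Prices thus change although no trading-up opportunity exists, and the premium price stays below its static level in all periods but the last. The second example approaches the worst case.

\begin{example}[\textbf{Half of the monopoly profit}]\label{ex-half}
Let $h>2$, let $\theta$ have density proportional to $\theta^{-2}$ on $[1,h]$, and let $c=(1-\beta)(1-1/h)$. Then $\pi^a=1$, and $\pi^m\to2-\beta$ as $h\to\infty$.
\end{example}

Here, the lowest types regard the varieties as almost identical, while high types value $b$ at about a fraction $\beta$ of $a$. For small $\beta$, a static monopolist earns almost one unit from each group. If $\beta>1-\delta$ and the deadline is distant, a seller without commitment earns about one unit per period in total.

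\section{Infinite horizon}\label{sec-infinite}

Without a deadline, the limit of the finite-horizon profit remains an equilibrium profit, but it need not be the only one.

\begin{proposition}[\textbf{Infinite horizon}]\label{prop-infinite}
Let $T=\infty$, and let the basic variety be durable or rented.
\begin{itemize}
\item[(i)] In every linear market with $\beta\Delta>1$, the lowest PBE profit is exactly $\Delta\pi^a$.
\item[(ii)] For every $\varepsilon>0$, there are $h$ and $\beta$ such that, for each $\delta=(1-\beta)^{1/\ell}$ with $\ell=2,3,\dots$, the market of Example~\ref{ex-half} has a PBE with $\Pi\le(\frac12+\varepsilon)\Delta\pi^m$ and a PBE with $\Pi\ge(1-\varepsilon)\Delta\pi^m$.
\end{itemize}
\end{proposition}

In the profitable equilibrium, the seller moves ever smaller groups of low types to the basic variety. After each step he keeps the premium price low for a while, which pays the remaining types their rent. He does so because an early price increase would cost him the gains from all later steps. The construction requires that there is no last step, so it uses both the infinite horizon and the infinite number of types.

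\section{Conclusion}\label{sec-conclusion}

With two varieties, positive selection secures the monopoly profit from the premium variety, but it need not secure the gains from versioning. In the settings studied here, the floor proposed by BEL holds after division by two, and this factor is sharp. In linear markets with a deadline and profitable versioning, apart from knife-edge cases, the full floor holds exactly when $\beta\Delta<1$. This condition depends on patience and on the horizon, so it cannot be read off the static monopoly outcome.

Two questions remain open. For fixed $\delta$ and arbitrary two-dimensional distributions, we only place the best guarantee between $1/2$ and $1/(1+\delta)$. We also do not solve the games in which a buyer can return to the premium variety.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem-order}}

Pools are atomless, so $S_\mu$ is continuous, $Z(w,\mu)$ is nonempty and compact, and $S_\mu(y)>0$. If $\mu((y,y+\varepsilon))=0$, a slightly higher cutoff would earn more. For $x<y$,
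\[
\tilde w(x)S_\mu(x)\le\frac{\tilde w(x)}{w(x)}\,w(y)S_\mu(y)<\tilde w(y)S_\mu(y).
\]
Hence no $x<y$ belongs to $Z(\tilde w,\mu)$. \qed

\subsection{Proof of Lemma~\ref{lem-profit}}

We decompose the rent into cutoffs, as is standard since \citet{Myerson}.

(i) Write $s=U'$. Since $q_a+q_b=s+(1-\beta)q_b$, we have
\[
q_b\le g(s):=\min\Big\{\frac{Bs}{m},\ \frac{\Delta_n-s}{1-\beta}\Big\}.
\]
The two terms cross at $s=m$, where $g(m)=B$. Let $\theta_0=\min\supp\mu$. For $\sigma\in(0,\Delta_n)$, let $x(\sigma)$ be the infimum of the types $\theta\ge\theta_0$ at which the right derivative of $U$ exceeds $\sigma$, or $\hi$ if there is none. For $\theta\ge\theta_0$,
\begin{equation}\label{eq-layer}
U(\theta)=U(\theta_0)+\int_0^{\Delta_n}(\theta-x(\sigma))^+\,d\sigma.
\end{equation}
For $\mu$-almost every $\theta$, the set $\{\sigma:x(\sigma)\le\theta\}$ is the interval from $0$ to $s(\theta)$, up to endpoints. The payment of such a type is therefore
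\[
\theta s+cq_b-U(\theta)\le-U(\theta_0)+\int_{\{\sigma:\,x(\sigma)\le\theta\}}\big(x(\sigma)+cg'(\sigma)\big)\,d\sigma.
\]
The integrand equals $w(x(\sigma))/m$ for $\sigma<m$ and $\gamma(x(\sigma))/(1-\beta)$ for $\sigma>m$. Integrating over $\mu$ bounds the profit by
\[
-U(\theta_0)|\mu|+\frac1m\int_0^m(wS_\mu)(x(\sigma))\,d\sigma+\frac1{1-\beta}\int_m^{\Delta_n}(\gamma S_\mu)(x(\sigma))\,d\sigma.
\]
Since $\Delta_n-m=(1-\beta)B$, this is at most $R(w,\mu)+BR(\gamma,\mu)$.

Equality requires $U(\theta_0)=0$, $q_b=g(s)$ almost everywhere, $x(\sigma)\in Z(w,\mu)$ for almost all $\sigma<m$, and $x(\sigma)\in Z(\gamma,\mu)$ for almost all $\sigma>m$. Then \eqref{eq-layer} gives \eqref{eq-rent} for $\theta\ge\theta_0$. Below $\theta_0$ both sides vanish, since $U$ is nonnegative and nondecreasing.

(ii) Repeat the argument with $g(s)=s/\beta$ and $\sigma\in(0,\beta\Delta_n)$. The integrand is now $\phi(x(\sigma))/\beta$. \qed

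\subsection{Proof of Proposition~\ref{prop-floor}}

Let the seller post $(p,1)$ in every period, with $0\le p<1-\delta$. A type with $v_a>p$ never moves from $a$ to $o$, because renting once more and then leaving is strictly better. She therefore pays $p$ in each period, unless she switches to $b$ and pays $1\ge\Delta p$. No type pays a negative amount. Hence $\Pi\ge\Delta p\,\F(v_a>p)$, and the supremum over $p$ is $\Delta\pi^a$. In the static game, the revenue from variety $i$ at a price $p_i\ge0$ is at most $p_i\F(v_i\ge p_i)\le\pi^a$. Thus $\pi^m\le2\pi^a$. \qed

\subsection{Proof of Proposition~\ref{prop-main}}

Let $m_n=\Delta_n-(1-\beta)B_n\ge\beta\Delta_n$ be the slope of $w_n$. We use the following facts. The ratios $\id/w_n$ and $\gamma/w_n$ are strictly increasing. By \eqref{eq-G}, $G_n(\mu)\ge\Delta_nxS_\mu(x)$ for all $x$. For $n\le k$ we have $w_n=\Delta_n\phi$, and for $n>k$,
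\begin{equation}\label{eq-rec}
w_n=\id+\delta w_{n-1},\qquad B_n=\delta B_{n-1},\qquad \beta\Delta_n>1.
\end{equation}
Let $\U_n^a(\mu)$ be the set of rents of the form \eqref{eq-rent} with $B=B_n$, and let $\U_n^b(\mu)$ be the set of rents of the form \eqref{eq-rentb}. For $n=0$, rents and profits are zero.

The following definition describes one period of play, on the hypothesis that the result holds in later periods.

\begin{definition}[\textbf{Split}]
Consider a pool $\mu\ne0$ in state $a$ with $n$ periods left. A split at prices $p$ consists of pools $\mu_a+\mu_b+\mu_o=\mu$ and continuous payoffs $W_a$, $W_b$, and $W_o=0$ on $\Theta$ such that:
\begin{itemize}
\item[(S1)] $W_i=\max\{W_a,W_b,0\}$ on $\supp\mu_i$, for $i\in\{a,b,o\}$.
\item[(S2)] $W_a\ge\theta-p_a$. If $\mu_a\ne0$, then $W_a=\theta-p_a+\delta U$ with $U\in\U_{n-1}^a(\mu_a)$.
\item[(S3)] If $b$ is durable, $W_b=\Delta_n\phi-p_b$. If $b$ is rented, then $W_b\ge\phi-p_b$, and $\mu_b\ne0$ implies $W_b=\phi-p_b+\delta U$ with $U\in\U_{n-1}^b(\mu_b)$.
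\end{itemize}
Its profit is $P=P_a+P_b$. Here $P_a=p_a|\mu_a|+\delta G_{n-1}(\mu_a)$. If $b$ is durable, $P_b=p_b|\mu_b|$. If $b$ is rented, $P_b=p_b|\mu_b|+\delta\Delta_{n-1}R(\phi,\mu_b)$.
\end{definition}

Write $S=S_\mu$, $S_i=S_{\mu_i}$, and $\theta_i=\min\supp\mu_i$ if $\mu_i\ne0$. Optimal cutoffs lie in the support of their pool, so the future rents in (S2) and (S3) vanish at $\theta_a$ and $\theta_b$, respectively. By (S1), $\mu_a\ne0$ implies
\begin{equation}\label{eq-low}
W_a(\theta_a)=\theta_a-p_a\ge0.
\end{equation}
Likewise, $\mu_b\ne0$ implies $p_b\le\Delta_n\phi(\theta_b)$ if $b$ is durable and $p_b\le\phi(\theta_b)$ if $b$ is rented. In both cases,
\begin{equation}\label{eq-Pb}
P_b\le\Delta_nR(\phi,\mu_b),\qquad\text{and } p_b=1\text{ implies }\mu_b=0.
\end{equation}

The first auxiliary result shows that the seller can secure $G_n(\mu)$. For cutoffs $y\in Z(w_n,\mu)$ and $z\in Z(\gamma,\mu)$, we have $y\le z$ by Lemma~\ref{lem-order}. Define the associated \emph{target prices} as $(y,1)$ if $n>k$ or $y=z$. Otherwise, let $p_a=z-\beta\Delta_n(z-y)$, and let $p_b=\Delta_n\phi(y)$ if $b$ is durable and $p_b=\phi(y)$ if $b$ is rented.

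\begin{lemma}[\textbf{Target prices}]\label{lem-target}
Every split at target prices has profit $P\ge G_n(\mu)$.
\end{lemma}

\begin{proof}
At prices $(y,1)$, conditions (S1), (S2), \eqref{eq-low}, and \eqref{eq-Pb} imply that $\mu_a$ is the restriction of $\mu$ to $[y,\hi]$ and that $\mu_b=0$. If $n>k$, then \eqref{eq-rec} gives
\[
P\ge yS(y)+\delta\big[w_{n-1}(y)S(y)+B_{n-1}\gamma(z)S(z)\big]=G_n(\mu).
\]
If $y=z$, then $P\ge\Delta_nyS(y)=G_n(\mu)$.

Now let $n\le k$ and $y<z$, so that $y<p_a<z$. Put $L(\theta)=\beta\Delta_n(\theta-y)$. By the bounds on the lowest types, all types below $y$ leave, and no type below $p_a$ chooses $a$. By (S3), types above $y$ do not leave. Since $\mu((y,p_a))>0$, we have $\mu_b\ne0$. All cutoffs in $Z(\phi,\mu_b)$ are at least $y$, so $W_b\le L$ on $[y,\hi]$.

The difference $\theta-p_a-L(\theta)=(1-\beta\Delta_n)(\theta-z)$ is positive above $z$. These types thus choose $a$, so that $\mu_a\ne0$ and $\theta_a\le z$. The slope of $W_a-W_b$ is at least $1-\beta\Delta_n>0$. Hence $\mu_b$ is the restriction of $\mu$ to $[y,\theta_a]$. The cutoff $y$ maximizes $\phi S$, and $S(\theta_a)>0$, so $y$ is the unique maximizer of $\phi(x)(S(x)-S(\theta_a))$ on $[y,\theta_a]$. Therefore $Z(\phi,\mu_b)=\{y\}$, and $W_b=L$ on $[y,\hi]$ in both settings. Now (S1) and \eqref{eq-low} give $\theta_a-p_a\ge L(\theta_a)$, so that $\theta_a=z$. Finally,
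\begin{align*}
P&\ge\Delta_n\phi(y)\big(S(y)-S(z)\big)+(p_a+\delta\Delta_{n-1}z)S(z)\\
&=\Delta_n\big[\phi(y)S(y)+\gamma(z)S(z)\big]=G_n(\mu).\qedhere
\end{align*}
\end{proof}

The second auxiliary result is the key step. It does not assume that the types who make the same choice form an interval.

\begin{lemma}[\textbf{Common cutoff}]\label{lem-common}
Let $n>k$. Every split at any prices has profit $P\le G_n(\mu)$, with strict inequality if $\mu_b\ne0$.
\end{lemma}

\begin{proof}
Note that $w_n-\Delta_n\phi=(\Delta_n-B_n)\gamma>0$. If $\mu_a=0$, the claim thus follows from \eqref{eq-Pb}. Let $\mu_a\ne0$ and $Y=Z(w_{n-1},\mu_a)$. For each $y\in Y$, \eqref{eq-low} and Lemma~\ref{lem-order} give $p_a|\mu_a|\le\theta_aS_a(\theta_a)\le yS_a(y)$. By \eqref{eq-rec},
\begin{equation}\label{eq-Pa}
P_a\le w_n(y)S_a(y)+B_nR(\gamma,\mu)\qquad\text{for all }y\in Y.
\end{equation}
This settles the case $\mu_b=0$.

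Let $\mu_b\ne0$, and put $f_i(\theta)=W_i(\theta)-\beta\Delta_n\theta$. Below $\min Y$, the slope of $f_a$ is $1-\beta\Delta_n<0$. Above $\max Y$, it is at least $1+\delta m_{n-1}-\beta\Delta_n\ge1-\beta>0$. Since $Z(\gamma,\mu_a)$ lies weakly above $Y$, the function $f_a$ is affine on each gap of $Y$. Its smallest minimizer, which we call $y$, therefore belongs to $Y\subset\supp\mu_a$. We claim that
\begin{equation}\label{eq-claim}
P_b\le\Delta_n\phi(y)S_b(y)\qquad\text{and}\qquad S_b(y)>0.
\end{equation}

\textbf{Case 1}: $b$ is durable. Then $f_b$ is constant. For any $\theta\in\supp\mu_b$, (S1) gives
\[
f_a(y)\ge f_b(y)=f_b(\theta)\ge f_a(\theta)\ge f_a(y).
\]
All terms are thus equal. Hence $\theta$ minimizes $f_a$, so $\theta\ge y$ and $S_b(y)=|\mu_b|$. Also $W_b(y)=W_a(y)\ge0$, so $p_b\le\Delta_n\phi(y)$. This proves \eqref{eq-claim}.

\textbf{Case 2}: $b$ is rented. The right derivative of $f_b$ is $-\delta\beta\Delta_{n-1}\Pr(x>\theta)$, where $x$ is the random cutoff in (S3). The smallest minimizer $\bar x$ of $f_b$ is the top of the support of $x$, so $\bar x\in Z(\phi,\mu_b)\subset\supp\mu_b$. By (S1),
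\[
f_a(y)\ge f_b(y)\ge f_b(\bar x)\ge f_a(\bar x)\ge f_a(y).
\]
Hence $y$ minimizes $f_b$ and $\bar x$ minimizes $f_a$, which forces $y=\bar x$. Now \eqref{eq-Pb} gives \eqref{eq-claim}.

Adding \eqref{eq-Pa} and \eqref{eq-claim} yields $P<w_n(y)\big(S_a(y)+S_b(y)\big)+B_nR(\gamma,\mu)\le G_n(\mu)$.
\end{proof}

We now prove the statements in turn.

\medskip\noindent\textbf{Statements (i) and (ii).} Fix a PBE. First consider a pool $\mu\ne0$ that rents $b$, with $n$ periods left. At a constant price, no type with a higher value ever leaves, so the seller earns at least $\Delta_nR(\phi,\mu)$. By Lemma~\ref{lem-profit}(ii), he earns exactly this amount, and the rent lies in $\U_n^b(\mu)$.

For pools $\mu\ne0$ in state $a$, we show by induction on $n$ that the profit is $G_n(\mu)$, the rent lies in $\U_n^a(\mu)$, and $b$ is almost surely not consumed before the last $k$ periods. By the induction hypothesis, play after any prices forms a split whose profit is the seller's payoff. By Lemma~\ref{lem-target}, he earns at least $G_n(\mu)$.

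If $n\le k$, the condition of Lemma~\ref{lem-profit}(i) holds automatically. If $n>k$, Lemma~\ref{lem-common} shows that all optimal prices lead to $\mu_b=0$. By induction, $b$ is then not consumed before the last $k$ periods. Any path that includes $b$ thus has $q_b\le B_n$ and $q_a\ge\Delta_n-B_n$, so that
\begin{equation}\label{eq-path}
m_nq_b=(\Delta_n-B_n)q_b+\beta B_nq_b\le B_n(q_a+\beta q_b).
\end{equation}
This inequality also holds on paths without $b$, and hence in expectation. In either case, Lemma~\ref{lem-profit}(i) shows that the profit equals $G_n(\mu)$ and that the rent lies in $\U_n^a(\mu)$.

\medskip\noindent\textbf{Statement (iii).} Let $\mu^x$ be the restriction of $\mu$ to $[x,\hi]$, and let $y\in Z(w_n,\mu)$ and $z\in Z(\gamma,\mu)$. An optimal cutoff remains optimal when the types below it are removed, and $w_n/w_{n-1}$ is strictly increasing for $n>k$. Lemma~\ref{lem-order} therefore gives
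\begin{equation}\label{eq-trunc}
\begin{aligned}
&Z(w_{n-1},\mu^y)=\{y\},&&Z(\gamma,\mu^y)=Z(\gamma,\mu)&&\text{if }n>k,\\
&Z(\phi,\mu^z)=\{z\},&&Z(\gamma,\mu^z)=Z(\gamma,\mu)\cap[z,\hi]&&\text{if }n\le k.
\end{aligned}
\end{equation}
Suppose that both cutoffs are unique. Lemma~\ref{lem-profit}(i) also holds with equality conditional on any optimal prices, so the rent at those prices is \eqref{eq-rent} with deterministic cutoffs. Types below $y$ have $U'=0$ and leave. If $n>k$, types above $y$ have positive rent and do not choose $b$, so they choose $a$. If $n\le k$, types in $(y,z)$ have $q_b=\Delta_n$, and types above $z$ have $q_a=\Delta_n$. By \eqref{eq-low}, $p_a=\theta_a-U(\theta_a)$. This equals $y$ if $n>k$ and $z-\beta\Delta_n(z-y)$ if $n\le k$. By \eqref{eq-trunc}, the cutoffs of the next premium pool are again unique: they are $(y,z)$ if $n>k$ and $(z,z)$ if $n\le k$. Iterating proves (iii).

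\medskip\noindent\textbf{Existence.} After a choice that has probability zero, let the seller believe forever that $\theta=\hi$. He posts $(\hi,1)$ in state $a$ and $\phi(\hi)$ in a rental state $b$. The buyer expects no rent from future offers and best responds, buying when indifferent. This continuation is an equilibrium, and it gives every type zero rent.

At other histories, we keep track of the pool and of a \emph{promise}. In state $a$, this is a pair of lotteries on $Z(w_n,\mu)$ and $Z(\gamma,\mu)$. In a rental state $b$, it is a lottery on $Z(\phi,\mu)$. The initial promise is arbitrary.

In state $b$, the seller draws $x$ from the promise and posts $\phi(x)$. After any price, the types whose value covers it stay, and the new promise is the smallest optimal cutoff of the new pool. In state $a$, the seller draws $y$ (and, if $n\le k$, also $z$) and posts the target prices. Types divide as in the proof of Lemma~\ref{lem-target}. If $n>k$, the new promise is $y$ together with the old lottery for $z$. If $n\le k$, it is $(z,z)$ in state $a$ and $y$ in state $b$. These promises are admissible by \eqref{eq-trunc} and the proof of Lemma~\ref{lem-target}. By induction, this play yields the profits $G_n(\mu)$ and $\Delta_nR(\phi,\mu)$ and the promised rents \eqref{eq-rent} and \eqref{eq-rentb}.

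It remains to find a split after all other prices in state $a$. Consider the pairs that consist of a decomposition $\mu=\mu_a+\mu_b+\mu_o$ and of lotteries on $\Theta$ for next period's cutoffs $y,z,x$. They form a convex set that is compact in the weak topology. The lotteries determine $W_a$ and $W_b$ through \eqref{eq-rent}, \eqref{eq-rentb}, and the formulas in (S2) and (S3). Map each pair to the decompositions that maximize $\sum_i\int W_i\,d\mu_i$ and to the lotteries supported on $Z(w_{n-1},\mu_a)$, $Z(\gamma,\mu_a)$, and $Z(\phi,\mu_b)$, where $Z(\cdot,0)=\Theta$. (For $n=1$, no lotteries are needed.)

Because $\F$ is atomless, $S_\nu(x)$ is jointly continuous in $x$ and $\nu\le\F$. The correspondence thus has a closed graph and nonempty convex values, so it has a fixed point \citep{Glicksberg}. Maximality of the decomposition means that $\sum_i\int W_i\,d\mu_i=\int\max_iW_i\,d\mu$, which is (S1). The set of fixed points consequently has a closed graph in $(\mu,p)$, and it admits a Borel selection \citep{KRN}. If a pool is zero, we use the zero-rent continuation for that choice. This only lowers the payoff from an unused choice, so we obtain a split. The buyer chooses $i$ with probability $d\mu_i/d\mu$. We take jointly measurable versions of these densities and modify them on null sets so that every type best responds.

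A one-period deviation in state $a$ earns at most $G_n(\mu)$, by Lemma~\ref{lem-common} if $n>k$ and by Lemma~\ref{lem-profit}(i) if $n\le k$. In state $b$, Lemma~\ref{lem-profit}(ii) applies. We have thus constructed a PBE. \qed

\subsection{Proof of Proposition~\ref{prop-sharp}}

(i) If $\beta\Delta<1$, Proposition~\ref{prop-main} gives $\Pi=\Delta\pi^m$. Otherwise $\beta\ge1/\Delta>1-\delta$. Since $\phi(\theta)\le\theta$ and $\gamma(\theta)\le(1-\beta)\theta$, we have $\pi^m\le(2-\beta)\pi^a\le(1+\delta)\pi^a$. The claim follows from Proposition~\ref{prop-floor}.

(ii) In Example~\ref{ex-half}, take $\beta>1-\delta$ outside the countable set $\{1/\Delta_n:n\ge1\}$. Proposition~\ref{prop-main} applies for every finite $T$, and $k$ is constant for large $T$. By \eqref{eq-loss} and Proposition~\ref{prop-floor}, $\Pi/(\Delta\pi^m)\to\pi^a/\pi^m$ as $T\to\infty$. This limit is below $1/(1+\delta)+\varepsilon$ if $\beta$ is close to $1-\delta$ and $h$ is large. \qed

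\subsection{Proof of Proposition~\ref{prop-robust}}

Rents on $[0,1]^2$ are uniformly bounded and uniformly Lipschitz. We may therefore pass to subsequences along which prices converge, pools converge weakly, and rents converge uniformly. Limit pools are bounded by $\F$. Payments are bounded, so the profit from a pool that tends to zero also tends to zero.

Consider histories with $n$ periods left at which the pools $\mu^j$ tend to $\mu\ne0$ and the rents $U^j$ tend to $U$. Along a subsequence, the joint measures of types $v$ and expected consumption levels $q$ converge. The inequalities $U^j(v')\ge U^j(v)+q\cdot(v'-v)$ and $q_a+q_b\le\Delta_n$ pass to the limit, and so does the profit $\int(v\cdot q-U^j)\,d\mu^j$. Averaging $q$ conditional on the type gives a limit outcome for $\mu$ with the limit profit.

In a rental state $b$, constant prices secure at least $\Delta_nR(\phi,\mu)$ in the limit. By Lemma~\ref{lem-profit}(ii), profits converge to this value, and $U\in\U_n^b(\mu)$ on $\Theta$.

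In state $a$, we show by induction on $n$ that profits converge to $G_n(\mu)$, that $U\in\U_n^a(\mu)$ on $\Theta$, and that the expected mass $\alpha^j$ of types who consume $b$ before the last $k$ periods tends to zero. For any prices $p^j\to p$, the induction hypothesis implies that play converges, along a subsequence, to a split at $p$ whose profit is the limit of the seller's payoffs. Taking fixed target prices for $\mu$, Lemma~\ref{lem-target} shows that the lower limit of the equilibrium profits is at least $G_n(\mu)$.

If $n\le k$, then $\alpha^j=0$. If $n>k$, choose optimal prices $p^j$ after which the expected mass of early consumers of $b$ is at least its average $\alpha^j$. Every limit split has profit at least $G_n(\mu)$, so $\mu_b=0$ by Lemma~\ref{lem-common}. Together with the induction hypothesis for $\mu_a$, this gives $\alpha^j\to0$. Inequality \eqref{eq-path} thus fails only on a vanishing mass of paths, and the limit outcome satisfies the condition of Lemma~\ref{lem-profit}(i). That lemma completes the induction. The proposition is the case $n=T$. \qed

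\subsection{Proof of Proposition~\ref{prop-infinite}}

(i) By Proposition~\ref{prop-floor}, it suffices to construct a PBE with profit $\Delta\pi^a$. Use the existence construction for $n>k$, with $\Delta_n$ and $m_n$ replaced by $\Delta$, $B_n$ by $0$, and $w_n$ by $\Delta\id$. In state $a$, the seller thus draws $y\in Z(\id,\mu)$ and posts $(y,1)$ forever, which earns $\Delta R(\id,\mu)$. Other prices are followed by a split obtained from the same fixed-point argument.

The proof of Lemma~\ref{lem-common} applies to these splits, because the slope of $W_a$ runs from $1<\beta\Delta$ to $\Delta>\beta\Delta$. If both $\mu_a$ and $\mu_b$ are nonzero, it gives a cutoff $y\in Z(\id,\mu_a)$ with
\begin{equation}\label{eq-punish}
P\le\Delta yS_a(y)+\Delta\phi(y)S_b(y)\le\Delta R(\id,\mu).
\end{equation}
If one of them is zero, the final bound follows from \eqref{eq-low} or \eqref{eq-Pb}. In state $b$, no price earns more than $\Delta R(\phi,\mu)$. Hence no one-period deviation is profitable. Payoffs are bounded and discounted, so no deviation is profitable.

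(ii) In Example~\ref{ex-half}, write $S=S_\F$ and $\gamma S=(1-\beta)\rho$. By Appendix~\ref{app-examples}, $\rho$ does not depend on $\beta$, is strictly concave, and peaks at $\sqrt{h-1}$. Fix $z^*\in(1,\sqrt{h-1})$, put $\kappa=\rho'(z^*)>0$, and take $\beta$ so small that
\begin{equation}\label{eq-small}
(1-\beta)^2\kappa\ge2\beta.
\end{equation}
Since $\delta^\ell=1-\beta$, we have $\beta\Delta=\Delta_\ell>1$, so part (i) applies.

Let $z_i=z^*-2^{-i}(z^*-1)$, and divide time into blocks $i=0,1,\dots$ of $\ell$ periods. Throughout block $i$, the price of $a$ is $z_i$. In the first period of the block, $b$ is offered at $\Delta\phi(z_i)$ if it is durable and at $\phi(z_i)$ if it is rented. In the other periods, it is offered at price $1$. Types in $[z_i,z_{i+1})$ switch to $b$ at the start of the block, and higher types keep $a$. If $b$ is rented, those who switch continue as in (i) with the promise $z_i$, which is an optimal cutoff for their pool because $\phi S$ is decreasing. If the seller departs from the schedule in state $a$, play follows the continuation that (i) assigns to the prices he posts. Choices of probability zero are treated as before.

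Consider a buyer with $\theta\ge z_i$ at the start of block $i$. Switching gives her $\beta\Delta(\theta-z_i)$. Keeping $a$ for the block gives her the same amount, $\Delta_\ell(\theta-z_i)$, plus her rent from later blocks. That rent is zero if $\theta\le z_{i+1}$ and nonnegative otherwise. Her prescribed choices are thus optimal. Types below $z_i$, who are present only after their own deviation, leave.

The seller's profit from the premium pool at the start of block $i$ satisfies
\[
\Pi_i=\Delta\phi(z_i)\big(S(z_i)-S(z_{i+1})\big)+\beta\Delta z_iS(z_{i+1})+(1-\beta)\Pi_{i+1}.
\]
Since $\theta S(\theta)$ is decreasing, \eqref{eq-punish} bounds his profit from a deviation by $\Delta z_iS(z_i)$. The difference $X_i=\Pi_i-\Delta z_iS(z_i)$ is bounded and satisfies
\begin{equation}\label{eq-X}
X_i=(1-\beta)\big[\Delta\big(\rho(z_{i+1})-\rho(z_i)\big)+X_{i+1}\big].
\end{equation}
Hence $X_i\ge(1-\beta)\Delta\kappa(z_{i+1}-z_i)>0$, and he does not deviate at the start of a block.

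With $r\in\{1,\dots,\ell-1\}$ periods of block $i$ left, the premium pool consists of the types above $z_{i+1}$. Following the schedule then exceeds the deviation bound $\Delta z_{i+1}S(z_{i+1})$ by
\[
\delta^rX_{i+1}-\Delta_r(z_{i+1}-z_i)S(z_{i+1})\ \ge\ \Delta(z_{i+1}-z_i)\Big[\tfrac12(1-\beta)^2\kappa-\beta\Big]\ \ge\ 0.
\]
Here we used $\delta^r\ge1-\beta$, $\Delta_r\le\beta\Delta$, $z_{i+2}-z_{i+1}=(z_{i+1}-z_i)/2$, and \eqref{eq-small}. The strategies therefore form a PBE.

Solving \eqref{eq-X} gives
\[
\Pi_0/\Delta=\phi(1)+(1-\beta)\sum_{i\ge1}\beta(1-\beta)^{i-1}\rho(z_i),
\]
whereas $\pi^m=\phi(1)+(1-\beta)\rho(\sqrt{h-1})$. Neither expression depends on $\ell$, and the sum tends to $\rho(z^*)$ as $\beta\to0$. Choose $h$ large, then $z^*$ close to $\sqrt{h-1}$, and then $\beta$ small. This gives $\Pi_0\ge(1-\varepsilon)\Delta\pi^m$, while the PBE from (i) yields $\Delta\pi^a\le(\frac12+\varepsilon)\Delta\pi^m$. \qed

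\section{Examples}\label{app-examples}

\subsection{Example~\ref{ex-uniform}: Rising prices}

We have $S_\F(\theta)=(4-\theta)/2$ and $\gamma(\theta)=(\theta-1)/2$. Both $\theta S_\F$ and $\phi S_\F$ are strictly decreasing on $[2,4]$, so $y=2$, $\pi^a=2$, and $R(\phi,\F)=3/2$. The function $\gamma S_\F$ peaks at $z=2.5$ with value $9/16$. Hence $\pi^m=33/16$, with $p_b=\phi(2)=1.5$ and $p_a=1.5+\gamma(2.5)=2.25$. Since $\beta\Delta_2=0.95$ and $\beta\Delta_3=1.355$, we have $k=2$. Proposition~\ref{prop-main}(iii) gives the price $2.5-0.95\cdot0.5=2.025$ in period $T-1$.

\subsection{Example~\ref{ex-half}: Half of the monopoly profit}

We have $S_\F(\theta)=(h-\theta)/((h-1)\theta)$ and $\gamma(\theta)=(1-\beta)(\theta-1+1/h)>0$. Both $\theta S_\F$ and $\phi S_\F$ are strictly decreasing, so $\pi^a=1$ and $R(\phi,\F)=\phi(1)=1-(1-\beta)/h$. Moreover, $\gamma S_\F=(1-\beta)\rho$, where
\[
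\rho(\theta)=\frac{h+1-1/h-\theta}{h-1}-\frac1\theta.
\]
This function is strictly concave and peaks at $\sqrt{h-1}$. Its maximum tends to $1$ as $h\to\infty$. Therefore $\pi^m=\phi(1)+(1-\beta)\rho(\sqrt{h-1})\to2-\beta$, uniformly in $\beta$.

\end{document}
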